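# Thermal-Aware Scheduling of Indivisible Jobs: A Sharp Logarithmic Temperature Margin Under Arbitrary Recirculation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-optimal setpoints for data centers are often computed as if work could be divided freely among the racks. We determine the worst-case temperature margin that is lost when jobs are indivisible. In the linear recirculation model with a known airflow, let $h$ be the largest job power times the largest thermal self-resistance of a rack. Let $\theta$ be the peak temperature rise caused by a fractional schedule. A deterministic polynomial-time algorithm replaces this schedule by a schedule of whole jobs and changes every steady-state temperature by $O(h\log(2+\theta/h))$. The implied constant is absolute. Jobs may differ in size, span several racks and be restricted to given placements. Total rack power does not increase, and the CPU use of each rack changes by at most eight times the largest demand of a job. The logarithm is necessary, already for identical racks and jobs that span three racks. A bound of the same form, in terms of job energies, holds for entire temperature trajectories.

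## I. Introduction

The cooling of a data center is dictated by its hottest racks. Since exhaust air recirculates, a job heats every rack that its air later passes through. A poor schedule therefore forces a colder air supply, at which the cooling equipment is less efficient.

This effect has motivated many thermal-aware scheduling heuristics [2], [3]. Van Damme, De Persis and Tesi [1] put the problem on a control-theoretic footing. They characterized the energy-minimal operating point of a homogeneous data center and designed controllers that reach it when the capacity constraints are inactive. Their model starts from jobs that require whole numbers of CPUs, but their optimization treats work as a fluid. Whether actual jobs can realize such an operating point is a separate question. Naive rounding can be arbitrarily bad [4], and the approximation algorithms of [5] concern particular models of interference between nearby machines.

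General rounding theory gives partial answers. Let $h$ bound the temperature rise due to one job, and let $\theta$ be the peak rise of the fractional schedule. Without recirculation, the theorem of Lenstra, Shmoys and Tardos [6] gives an excess of at most $h$. With recirculation among $n$ racks, randomized rounding [7] gives $O(\sqrt{h\theta\log n}+h\log n)$. If the temperature rises caused by one job sum to at most $\kappa h$, column-sum rounding [8], [9] gives $O(h\kappa)$, and a direct application of the recently proved Komlós bound [10] gives $O(h\sqrt\kappa)$. For racks in series the temperatures are prefix sums. There, iterated rounding gives errors logarithmic in the number of jobs [11], [12], and better bounds are known when all sums follow one common order [13]. We know of no earlier bound for general jobs and general airflow that is logarithmic in the load and independent of $n$.

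This paper makes two contributions. First, we show that a margin of $O(h\log(2+\theta/h))$ suffices for every known airflow that conserves air, with $h$ as defined in (3) and an additive slack in the CPU capacities. The algorithm holds some temperatures fixed and releases them gradually. The new ingredient is a *thermal budget*, built from a family of obstacle problems, which decides which racks can be released without letting errors accumulate along the airflow.

Second, we show that this margin is optimal up to a constant factor when jobs may span three racks. This follows from the three-permutation theorem of Newman and Nikolov [14]. Our constants are large, so the results fix the growth rate of the margin and do not provide a numerical design value.

Section II describes the model and Section III states the main theorem. The budget is constructed in Section IV and the scheduler in Section V. Section VI derives consequences for energy, transients and peak temperature. Section VII contains the lower bound.

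**Notation:** The set of racks is $\mathcal N=\{1,\dots,n\}$. Inequalities between vectors or matrices are entrywise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of $S$, and $e_i$ for a unit vector. The principal submatrix of $X$ on $S$ is $X[S]$. The norm $\|\cdot\|$ is the maximum norm, and logarithms have base 2. Statements about running time assume rational data.

## II. System model

### A. Workload

Each job $j$ has a finite set $\mathcal A_j$ of admissible *placements*. These sets are disjoint, and their union $\mathcal A$ has $m$ elements. A placement $a$ specifies

- a vector $p_a\in\mathbb R^n_{\ge0}$, the power dissipated in each rack;
- a nonnegative vector $d_a$ of resources, such as the CPUs occupied in each rack;
- a cost $c_a\in\mathbb R$.

Let $P$ and $D$ be the matrices with columns $p_a$ and $d_a$. We fix positive numbers $\bar p$ and $\bar d$ such that $\mathbf 1^\top p_a\le\bar p$ and $\mathbf 1^\top d_a\le\bar d$ for all $a$.

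A *schedule* is a vector $x\in[0,1]^{\mathcal A}$ whose *job sums* $\sum_{a\in\mathcal A_j}x_a$ all equal one. It is *integral* if $x\in\{0,1\}^{\mathcal A}$. The racks consume $V+Px$, where $V\ge0$ is the idle power. For example, a job of $\lambda_j$ CPUs placed on a rack $i$ that draws $w_i$ watts per CPU has $p_a=w_i\lambda_je_i$ and $d_a=\lambda_je_i$.

### B. Thermodynamical model

As in [1], the outlet temperatures $T$ obey

$$M\dot T=-K(T-\mathbf 1T_{\rm sup})+V+Px,\qquad K=\rho c_{\rm air}(I-\Gamma^\top)F. \tag{1}$$

Here $T_{\rm sup}$ is the supply temperature, and $\rho$ and $c_{\rm air}$ are the density and specific heat of air. The positive diagonal matrices $M$ and $F$ contain the heat capacities and flow rates. The entry $\Gamma_{ij}$ is the fraction of the exhaust of rack $i$ that enters rack $j$.

The row sums of $K$ are proportional to the flows received from the cooling unit. Its column sums are proportional to the flows returned to it. We use only the following properties.

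**Assumption 1.** $K$ is an *airflow matrix*: it is nonsingular, its off-diagonal entries are nonpositive, $K\mathbf 1\ge0$ and $K^\top\mathbf 1\ge0$.

With $G=K^{-1}$, the steady state of (1) is

$$T=\mathbf 1T_{\rm sup}+G(V+Px). \tag{2}$$

Fix a number $g\ge\max_iG_{ii}$ and set

$$h=g\bar p. \tag{3}$$

By Property 1 below, no single job raises any steady-state temperature by more than $h$.

### C. Power consumption

By [1, Lemma 1], the racks and the cooling unit together consume

$$\mathcal C(x,T_{\rm sup})=\Big(1+\frac1{{\rm COP}(T_{\rm sup})}\Big)\mathbf 1^\top(V+Px)$$

at steady state. The coefficient of performance COP is positive and increasing on the operating range.

## III. Problem formulation

### A. Optimization problem

The counterpart of the optimization problem of [1] is

$$\min_{x,\,T_{\rm sup}}\ \mathcal C(x,T_{\rm sup})\quad\text{s.t.}\quad Dx\le D_{\max},\quad \mathbf 1T_{\rm sup}+G(V+Px)\le T_{\rm safe}. \tag{4}$$

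For fixed $T_{\rm sup}$ this is a linear program over schedules. Its solution generally splits jobs.

**Problem 1.** Given a schedule, find an integral schedule with no larger cost, nearly the same resource use, and nearly the same temperature at every rack.

**Theorem 1.** *Let Assumption 1 hold, let $x$ be a schedule and let $\theta=\|GPx\|$. A deterministic polynomial-time algorithm finds an integral schedule $z$, using only placements with $x_a>0$, such that*

$$c^\top z\le c^\top x,\qquad \|D(z-x)\|\le8\bar d, \tag{5}$$

$$\|GP(z-x)\|\le C\,h\log(2+\theta/h). \tag{6}$$

*The constant $C$ is absolute, and one can take $C=2\cdot10^6$.*

The proof is completed in Section V. We first collect some standard facts of discrete potential theory.

### B. Grounded networks

For $S\subseteq\mathcal N$, let $G_S$ be the inverse of $K[\mathcal N\setminus S]$, padded with zeros to size $n\times n$. It is the thermal response when the racks in $S$ are held at zero. Define

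$$E_S=I-G_SK,\qquad B_S=I-KG_S,\qquad v^S=E_S\mathbf 1,\qquad {\rm cap}(S)=\mathbf 1^\top Kv^S.$$

Physically, $v^S_i$ is the fraction of the air leaving rack $i$ that has visited $S$ since it was last cooled.

**Property 1.** Every airflow matrix has the following properties.

1. $G\ge0$. The transpose and the nonempty principal submatrices of $K$ are airflow matrices. So is $K+W$ for diagonal $W\ge0$, and $(K+W)^{-1}\le G$.
2. $E_S\ge0$, its columns outside $S$ vanish, and its row sums are at most one. Every vector $u$ satisfies
$$u=G_SKu+E_Su. \tag{7}$$
Hence $E_Su\le u$ if $Ku\ge0$, and $Gq=E_SGq$ if $q$ is supported on $S$. In particular $G_{ij}\le G_{jj}$.
3. $0\le v^S\le\mathbf 1$, and $v^S$ equals one on $S$. The vector $Kv^S$ is nonnegative and supported on $S$. Moreover $v^S\le v^{S\cup U}\le v^S+v^U$.
4. For $i\notin S$,
$$G_{S\cup\{i\}}=G_S-\frac{G_Se_ie_i^\top G_S}{(G_S)_{ii}}.$$
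Hence $G_S\ge0$ decreases as $S$ grows.
5. $B_S\ge0$, its rows outside $S$ vanish, its column sums are at most one, and $G=G_S+E_SGB_S$. For $S\neq\emptyset$, $G[S]$ is the inverse of an airflow matrix.

*Proof.* See the Appendix. ∎

## IV. Characterization of the thermal budget

The scheduler will keep the temperature exact on a shrinking set $S$ of *pinned* racks. By (7), a released rack suffers a local error and also inherits the future errors of the pinned racks upstream. An unfortunate order of releases makes these errors add up along a long chain. To prevent this, we construct a bounded budget from which every release is paid.

We call an airflow matrix *$L$-normalized*, for a positive integer $L$, if

$$K_{ii}\le1\ \text{ and }\ G_{ii}\le2\ \text{ for all } i,\qquad \|G^\top\mathbf 1\|<2^L. \tag{8}$$

Section V reduces the general case to this one. For $S\subseteq\mathcal N$ and an integer $k\ge0$, consider

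$$\Omega_k(S)=\{\psi\in\mathbb R^n:\ \psi\le2^k\mathbf 1,\ \ K^\top\psi\le\mathbf 1_S\}.$$

This polyhedron contains $0$. It is closed under entrywise maxima, because the off-diagonal entries of $K$ are nonpositive. A maximizer of $\mathbf 1^\top\psi$ is therefore its greatest element (compare [17]). Let $Y_k(S)$ be the set on which this greatest element equals $2^k$.

Every $\psi\in\Omega_k(S)$ satisfies $\psi\le G^\top\mathbf 1_S$, so $Y_k(S)=\emptyset$ for $k\ge L$. We define the *thermal budget* of $S$ as

$$\varphi^S=\sum_{k\ge0}v^{Y_k(S)}.$$

It can be computed from $L$ linear programs.

**Theorem 2.** *Let $K$ be $L$-normalized.*

*(i) For every $S$ we have $0\le\varphi^S\le L\mathbf 1$ and $K\varphi^S\ge0$. If $U\subseteq S$, then $\varphi^U\le\varphi^S$.*

*(ii) Let $S\ne\emptyset$ and $U_0\subseteq S$ with $|U_0|\le|S|/3$. One can find in polynomial time a set $U$ with $U_0\subseteq U\subsetneq S$ and*

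$$\varphi^U_i\le\varphi^S_i-\tfrac14\qquad\text{for all } i\in S\setminus U. \tag{9}$$

The proof needs a variational description of the sets $Y_k(S)$.

**Lemma 1.** *The maximum in*

$$H_k(S):=\max_{Y\subseteq\mathcal N}\ \big(\mathbf 1_S^\top v^Y-2^k{\rm cap}(Y)\big) \tag{10}$$

*is attained at $Y=Y_k(S)$. Moreover $S\subseteq Y_0(S)$.*

*Proof.* Let $\psi$ be the greatest element of $\Omega_k(S)$. For $i\notin Y_k(S)$ we have $(K^\top\psi)_i=(\mathbf 1_S)_i$, since otherwise $\psi_i$ could be increased. For every $Y$, Property 1.3 gives

$$\mathbf 1^\top K^\top\psi=(\mathbf 1-v^Y)^\top K^\top\psi+(Kv^Y)^\top\psi\le|S|-\mathbf 1_S^\top v^Y+2^k{\rm cap}(Y).$$

For $Y=Y_k(S)$ equality holds, because $\mathbf 1-v^Y$ is supported outside $Y$ and $Kv^Y$ is supported on $Y$. The left side does not depend on $Y$, which proves the first claim.

Since $K_{ii}\le1$, we have $\mathbf 1_S\in\Omega_0(S)$. This proves the second claim. ∎

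*Proof of Theorem 2.* The polyhedra $\Omega_k(S)$ grow with $S$, and so do the sets $Y_k(S)$. Part (i) now follows from Property 1.3.

For part (ii), put $v_k=v^{Y_k(S)}$ and $b_k=2^k{\rm cap}(Y_k(S))$. These quantities, like $H_k$, vanish for $k\ge L$. For $U\subseteq S$ define

$$\Psi(U)=\sum_{k\ge0}\big(H_k(U)-\mathbf 1_U^\top v_k+b_k\big).$$

Lemma 1 gives $\Psi(S)=0$. We show that $\Psi$ is large on small sets.

Using $Y_{k+1}(S)$ as a competitor in (10) gives $H_k(U)\ge\mathbf 1_U^\top v_{k+1}-b_{k+1}/2$. Summing over $k$ and using $v_0\le\mathbf 1$, we obtain

$$\Psi(U)\ge\tfrac12\Big(b_0+\sum_{k\ge0}b_k\Big)-|U|.$$

Using $Y_k(S)$ as a competitor for $H_{k+1}(S)$ gives $H_{k+1}(S)\ge H_k(S)-b_k$. Hence $\sum_{k\ge0} b_k\ge H_0(S)$. Since $S\subseteq Y_0(S)$, we have $H_0(S)=|S|-b_0$. It follows that

$$\Psi(U)\ge|S|/2-|U|. \tag{11}$$

Now start from $U=U_0$. While some $i\in S\setminus U$ violates (9), add it to $U$. Using the sets $Y_k(U)$ as competitors for $H_k(U\cup\{i\})$ shows that each addition satisfies

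$$\Psi(U\cup\{i\})-\Psi(U)\ge\varphi^U_i-\varphi^S_i>-\tfrac14.$$

If the process reached $U=S$, it would have made at least one addition, and (11) would give

$$0=\Psi(S)>\frac{|S|}2-|U_0|-\frac{|S|-|U_0|}4=\frac{|S|-3|U_0|}4\ge0.$$

This is impossible. The process therefore stops at a proper subset of $S$ that satisfies (9). ∎

## V. Temperature based scheduling of indivisible jobs

In this section we round vectors $y\in[0,1]^{\mathcal A}$ whose job sums are arbitrary integers. Write

$$\mathcal F(y)=\{a:0<y_a<1\},\qquad w(y)=\sum_{a\in\mathcal F(y)}p_a.$$

A *rounding* of $y$ is a vector $z\in\{0,1\}^{\mathcal A}$ that agrees with $y$ outside $\mathcal F(y)$, has the same job sums, and satisfies $c^\top z\le c^\top y$ and $\|D(z-y)\|\le4\bar d$.

### A. Scheduler design

We first prove a bound that depends on the airflow and not on the load.

**Theorem 3.** *Let Assumption 1 hold and suppose that $\|G\mathbf 1\|\le\kappa g$. For every $y\in[0,1]^{\mathcal A}$ with integer job sums, one can find in polynomial time a rounding $z$ with*

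$$\|GP(z-y)\|\le4608\,h\log(2+2\kappa).$$

The next lemma supplies the set $U_0$ for Theorem 2. It shows that a third of the pinned racks can shield the others from the placements that are still undecided.

**Lemma 2.** *Let $K$ be $L$-normalized, $S\neq\emptyset$, $w\ge0$ and $\mathbf 1^\top w\le4|S|$. One can find in polynomial time a set $U_0\subseteq S$ with $|U_0|\le|S|/3$ such that $(G_Uw)_i\le576$ for all $U\supseteq U_0$ and all $i\in S$.*

*Proof.* For $U\subseteq S$ let $\Xi(U)=\mathbf 1_S^\top G_Uw$ and $r=G_U^\top\mathbf 1_S$, so that $\Xi(U)=r^\top w$. Let $r^2$ be the entrywise square of $r$. For every $i$,

$$2r_i(K^\top r)_i-(K^\top r^2)_i=r_i^2\sum_jK_{ji}-\sum_jK_{ji}(r_i-r_j)^2\ge0.$$

The vector $r$ vanishes on $U$, and $K^\top r=\mathbf 1_S$ outside $U$. Applying (7) for $K^\top$ to the vector $r^2$ therefore gives

$$r^2\le2\,G_U^\top{\rm diag}(\mathbf 1_S)\,r.$$

We combine this with Property 1.4, the bound $(G_U)_{ii}\le2$, and the Cauchy–Schwarz inequality:

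$$\sum_{i\in S\setminus U}\big(\Xi(U)-\Xi(U\cup\{i\})\big)\ge\frac12\sum_{i\in S}r_i(G_Uw)_i\ge\frac14\sum_iw_ir_i^2\ge\frac{\Xi(U)^2}{16|S|}.$$

If $\Xi(U)>0$, adding the best $i$ to $U$ thus either makes $\Xi$ zero or increases $1/\Xi$ by at least $1/(16|S|^2)$.

Since $G_{ij}\le2$, we have $\Xi(\emptyset)\le8|S|^2$. Make $t=\lfloor|S|/6\rfloor$ greedy additions, stopping early if $\Xi=0$. The resulting set $U$ satisfies

$$\Xi(U)\le\frac{16|S|^2}{t+2}\le96|S|.$$

At most $|S|/6$ racks $i\in S$ then have $(G_Uw)_i>576$. Add them to $U$ to obtain $U_0$. The claim follows from Property 1.4, since the rows of a grounded inverse vanish on the grounded set. ∎

*Proof of Theorem 3.* By scaling we may take $g=\bar p=1$.

*Normalization.* Put

$$K_1=K+I/\kappa,\qquad G_1=K_1^{-1},\qquad R=(I+K_1)^{-1}.$$

The matrix $R$ is nonnegative, and its row and column sums are less than one. Hence $\hat K=I-R$ is an airflow matrix with $\hat K_{ii}\le1$. Its inverse is $\hat G=I+G_1$.

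We have $G_1\le G$. We also have $G_1^\top\mathbf 1\le\kappa\mathbf 1$, because $K_1^\top\mathbf 1\ge\mathbf 1/\kappa$. So $\hat K$ is $L$-normalized with

$$L=\lfloor\log(1+\kappa)\rfloor+1\le\log(2+2\kappa).$$

Finally $G=(I+G/\kappa)R\hat G$, which gives $\|G\delta\|\le2\|\hat G\delta\|$ for every $\delta$. It therefore suffices to prove the bound $2304L$ for an $L$-normalized matrix, which we again call $K$.

*The scheduler.* Let $y^0$ be the input. The state is a pair $(y,S)$, initially $(y^0,\mathcal N)$. Write $\mathcal F=\mathcal F(y)$, and call a resource $\ell$ *open* if $\sum_{a\in\mathcal F}(d_a)_\ell>4\bar d$. While $\mathcal F\ne\emptyset$, perform the applicable step.

- **Move**, if $|\mathcal F|>4|S|$. Consider the polytope of all $y'\in[0,1]^{\mathcal A}$ that agree with $y$ outside $\mathcal F$, have the same job sums, and satisfy
$$(Dy')_\ell=(Dy^0)_\ell\ \text{ for open }\ell,\qquad(GPy')_i=(GPy^0)_i\ \text{ for } i\in S.$$
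Replace $y$ by a vertex that minimizes $c^\top y'$.
- **Release**, if $|\mathcal F|\le4|S|$. Apply Lemma 2 with $w=w(y)$, and then Theorem 2(ii). Replace $S$ by the resulting set $U$.

The open resources and the pinned racks form decreasing sets, so the current $y$ always belongs to the polytope of a move. Each job that meets $\mathcal F$ does so in at least two placements, and at most $|\mathcal F|/4$ resources are open. The number of equations on the free coordinates of a move is thus at most

$$|\mathcal F|/2+|\mathcal F|/4+|S|<|\mathcal F|.$$

Every vertex consequently has a new integral coordinate. In a release we have $S\ne\emptyset$ and $\mathbf 1^\top w(y)\le|\mathcal F|\le4|S|$, so Lemma 2 applies.

Each step decreases $|\mathcal F|+|S|$. The scheduler therefore stops at an integral vector $z$ after at most $m+n$ steps. All right-hand sides come from $y^0$, so the numbers involved have polynomial size. The cost never increases. The use of a resource is constant while it is open, and changes by at most $4\bar d$ afterwards. Hence $z$ is a rounding of $y^0$.

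*The error.* We claim that every state $(y,S)$ of the run satisfies

$$|(GP(z-y))_i|\le2304\,\varphi^S_i\qquad\text{for all } i\in S. \tag{12}$$

We argue backwards from the final state, where $y=z$. A move changes neither side of (12).

Consider a release from $(y,S)$ to $(y,U)$, and assume (12) for $(y,U)$. For $i\in U$ the claim follows from $\varphi^U\le\varphi^S$. For $i\in S\setminus U$, put $u=GP(z-y)$ and note that $|Ku|\le w(y)$. Then

$$
\begin{aligned}
|u_i|&\le(G_Uw(y))_i+(E_U|u|)_i\\
&\le576+2304\,(E_U\varphi^U)_i\\
&\le576+2304\,\varphi^U_i\ \le\ 2304\,\varphi^S_i.
\end{aligned}
$$

The first inequality follows from (7). The second uses Lemma 2 and the induction hypothesis. The third uses $K\varphi^U\ge0$, and the last is (9).

At the initial state, (12) gives $\|GP(z-y^0)\|\le2304L$. ∎

*Remark 1.* Take vectors $q_j$ of $\ell_1$-norm at most one. Give job $j$ the positive and negative parts of $q_j$ as its two placements, and let $y=\frac12\mathbf 1$. Theorem 3 yields signs with $\|G\sum_j\pm q_j\|=O(g\log(2+2\kappa))$. For $G=I$ this is the $\ell_1$ form of the Beck–Fiala theorem [8], up to the constant.

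### B. Removing the dependence on the airflow

The parameter $\kappa$ counts lightly loaded racks as fully as heavily loaded ones. We now pass to a smaller set of racks that reflects the load. The two-pass selection adapts the semi-kernel argument of Chvátal and Lovász [16].

**Lemma 3.** *Let $K$ be an airflow matrix with $G_{ii}\le1$ for all $i$, let $w\ge0$, and let $N=\|Gw\|$. One can find in polynomial time a nonempty set $S$ with*

$$\|G_Sw\|\le8,\qquad\|G\mathbf 1_S\|\le3(1+N).$$

*Proof.* Let $W={\rm diag}(w)$, and mark the objects belonging to $K+W$ with a tilde. Start with $U=S=\emptyset$ and make two passes.

1. Scan $i=1,\dots,n$. Add $i$ to $U$ if the current set satisfies $\tilde v^U_i<1/3$.
2. Scan $U$ in decreasing order. Add $i$ to $S$ if the current set satisfies $\tilde v^S_i<1/3$.

At the end, $\tilde v^U\ge\frac13$ everywhere and $\tilde v^S\ge\frac13$ on $U$. Hence

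$$\tilde v^S\ge\tilde E_U\tilde v^S\ge\tfrac13\tilde v^U\ge\tfrac19\mathbf 1.$$

In particular $S\ne\emptyset$. Outside $S$ we have $K(\mathbf 1-\tilde v^S)=K\mathbf 1+W\tilde v^S\ge w/9$. Since $\mathbf 1-\tilde v^S$ vanishes on $S$, (7) gives $G_Sw\le9(\mathbf 1-\tilde v^S)\le8\cdot\mathbf 1$.

Next let $u=\tilde G\mathbf 1_S$. By Property 1.2, $u$ attains its maximum at some $i\in S$. Put $S'=S\setminus\{i\}$. The elements of $S'$ below $i$ were in $U$ when $i$ passed the first test. Those above $i$ were in $S$ when it passed the second. Property 1.3 therefore gives $\tilde v^{S'}_i<2/3$. By (7),

$$u_i=(\tilde G_{S'})_{ii}+(\tilde E_{S'}u)_i\le1+\tfrac23u_i.$$

So $\|u\|\le3$, and $G\mathbf 1_S=u+GWu\le3(1+N)\mathbf 1$. ∎

**Lemma 4.** *Let Assumption 1 hold with $g=\bar p=1$, and let $C_1=14000$. For every $y\in[0,1]^{\mathcal A}$ with integer job sums, one can find in polynomial time a rounding $z$ with*

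$$\|GP(z-y)\|\le C_1\log\big(2+\|Gw(y)\|\big).$$

*Proof.* Apply Lemma 3 to $w=w(y)$. By Property 1.5, $G[S]$ is the inverse of an airflow matrix. The vectors $B_Sp_a$ are nonnegative, supported on $S$, and have sum at most one.

Apply Theorem 3 to this smaller network with these power vectors and $\kappa=3(1+N)$. The resulting rounding $z$ and the vector $\delta=P(z-y)$ satisfy $|GB_S\delta|\le4608\log(8+6N)$ on $S$. Since $|\delta|\le w$ and $G=G_S+E_SGB_S$,

$$\|G\delta\|\le8+4608\log(8+6N)\le C_1\log(2+N).$$

The last step uses $8+6N\le(2+N)^3$. ∎

It remains to handle placements with very small $x_a$, which contribute much more to $w(x)$ than to $Px$. We round one binary digit at a time, following Lovász, Spencer and Vesztergombi [15].

*Proof of Theorem 1.* Scale so that $g=\bar p=h=1$. Let $r=\lceil\log m\rceil$ and $x^{r+1}=x$. For $b=r,r-1,\dots,0$, let $y^b$ be the entrywise fractional part of $2^bx^{b+1}$. Its job sums are integers. Let $z^b$ be its rounding from Lemma 4, and set

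$$x^b=x^{b+1}+2^{-b}(z^b-y^b).$$

Then $x^b$ is a schedule with entries in $2^{-b}\mathbb Z$, and its support is contained in that of $x^{b+1}$. Thus $z=x^0$ is integral. Summing the cost and resource bounds over $b$ gives (5).

Put $\varepsilon=\sum_{b=0}^r\|GP(x^b-x^{b+1})\|$ and $N_b=\|Gw(y^b)\|$. We have $N_r\le m\le2^r$. For $b<r$, every $a\in\mathcal F(y^b)$ has $x^{b+1}_a\ge2^{-b-1}$, so

$$N_b\le2^{b+1}\|GPx^{b+1}\|\le2^{b+1}(\theta+\varepsilon).$$

In both cases $2+N_b\le2^{b+1}(2+\theta+\varepsilon)$. Lemma 4 now gives

$$
\begin{aligned}
\varepsilon&\le C_1\sum_{b\ge0}2^{-b}\big(b+1+\log(2+\theta+\varepsilon)\big)\\
&\le6C_1\log(2+\theta)+2C_1\log(1+\varepsilon/2).
\end{aligned}
$$

If $\varepsilon\ge2\cdot10^6$, the last term is at most $\varepsilon/2$, and so $\varepsilon\le12C_1\log(2+\theta)$. In either case $\varepsilon\le2\cdot10^6\log(2+\theta)$. Since $\|GP(z-x)\|\le\varepsilon$, this proves (6). ∎

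## VI. Consequences for data center operation

Assumption 1 remains in force throughout this section.

### A. Energy consumption

**Corollary 1.** *Let $(x,s)$ be feasible for (4), let $\varepsilon$ be the right side of (6), and suppose that $s-\varepsilon$ lies in the operating range. One can find in polynomial time an integral schedule $z$ that meets all temperature constraints at supply temperature $s-\varepsilon$, satisfies $Dz\le D_{\max}+8\bar d\,\mathbf 1$, and has*

$$\mathcal C(z,s-\varepsilon)\le\frac{1+1/{\rm COP}(s-\varepsilon)}{1+1/{\rm COP}(s)}\ \mathcal C(x,s).$$

*Proof.* Apply Theorem 1 with $c_a=\mathbf 1^\top p_a$. By (2), lowering the supply temperature by $\varepsilon$ lowers every rack temperature by $\varepsilon$. ∎

Feasibility implies $\theta\le\max_iT^i_{\rm safe}-s$. The margin is therefore bounded in terms of $h$ and the available temperature range alone.

### B. Temperature trajectories

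Theorem 1 does not depend on the size of the network, so time can be included in the network without any dependence on the horizon.

Let each placement now have a bounded, measurable, compactly supported power profile $p_a:[0,\infty)\to\mathbb R^n_{\ge0}$. Such a profile can encode a starting time and a processor speed as well as a set of racks. Suppose that $\int_0^\infty\mathbf 1^\top p_a(t)\,dt\le\bar e$ for all $a$, where $\bar e>0$. With $A=-M^{-1}K$, the jobs contribute

$$u_x(t)=\int_0^te^{A(t-s)}M^{-1}\sum_ax_ap_a(s)\,ds$$

to the solution of (1). Two schedules run from the same initial state with the same supply signal differ in temperature by $u_z-u_x$.

**Theorem 4.** *Let $x$ be a schedule, $h'=\bar e/\min_iM_{ii}$ and $\theta'=\sup_{t\ge0}\|u_x(t)\|$. There exists an integral schedule $z$ that satisfies (5) and*

$$\sup_{t\ge0}\|u_z(t)-u_x(t)\|\le C\,h'\log(2+\theta'/h').$$

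*Proof.* Fix a step $\tau>0$ and a number $\nu$ of samples. The matrix $\Pi=e^{A\tau}$ is nonnegative, because $A$ has nonnegative off-diagonal entries. Differentiating $e^{At}\mathbf 1$ and $\mathbf 1^\top Me^{At}$ and using Assumption 1 gives

$$\Pi\mathbf 1\le\mathbf 1,\qquad\mathbf 1^\top M\Pi\le\mathbf 1^\top M. \tag{13}$$

The samples $u^k=u_x(k\tau)$ satisfy $u^0=0$ and, for $1\le k\le\nu$,

$$Mu^k-M\Pi u^{k-1}=\sum_ax_aq_a^k,\qquad q_a^k=\int_{(k-1)\tau}^{k\tau}Me^{A(k\tau-s)}M^{-1}p_a(s)\,ds.$$

By (13), the block bidiagonal matrix of this system is an airflow matrix. Its inverse has diagonal blocks $M^{-1}$. The vectors $q_a^k$ are nonnegative, and $\sum_k\mathbf 1^\top q^k_a\le\bar e$ because (13) holds for every step length. Theorem 1 therefore gives an integral schedule that satisfies the claim at all $\nu$ sampling times.

Take $\tau=2^{-r}$ and $\nu=r2^r$ for $r=1,2,\dots$. There are finitely many integral schedules, so one of them occurs for infinitely many $r$. It satisfies the bound at every dyadic time, and by continuity at all times. ∎

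The quantity $h'$ ignores the heat removed while a job runs. Theorem 4 is thus most informative for jobs that are short compared with the thermal time constants.

### C. Peak temperature

Let $\Delta=\max_iG_{ii}/\min_iG_{ii}$ measure the spread of the thermal self-resistances.

**Corollary 2.** *Suppose that every placement heats a single rack and that there are no resource constraints. Then an integral schedule minimizing $\|GPz\|$ within a factor $(1+3C)(2+\log\Delta)$ can be found in polynomial time.*

For bounded $\Delta$ this is a constant-factor approximation under arbitrary recirculation, with job powers that may depend arbitrarily on the rack.

*Proof.* As in [6], try each value $\tau\in\{\|Gp_a\|:a\in\mathcal A\}$. Discard the placements with $\|Gp_a\|>\tau$, and minimize $\|GPx\|$ over the remaining schedules, if any. Keep the pair $(\tau,x)$ with the smallest $\theta^*=\max\{\tau,\|GPx\|\}$. Then $\theta^*$ is at most the integral optimum. The case $\theta^*=0$ is trivial.

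Divide the racks into the classes $S_k=\{i:2^{k-1}<G_{ii}\le2^k\}$. At most $2+\log\Delta$ of them are nonempty. Let $G'$ be block diagonal with blocks $2^{-k}G[S_k]$, and let $p'_a=2^kp_a$ for placements in $S_k$. By Property 1.5, $G'$ is the inverse of an airflow matrix.

Theorem 1 applies to these data with $g=1$ and $\bar p=2\theta^*$, and $\|G'P'x\|\le\theta^*$. It gives an integral $z$ with $\|G'P'z\|\le(1+3C)\theta^*$. The jobs placed in $S_k$ thus raise the temperatures on $S_k$ by at most this amount. By Property 1.2 the same bound holds at every rack. Summing over the classes finishes the proof. ∎

## VII. Case study

We now give a family of data centers for which the logarithm in Theorem 1 is needed. We use the following result [14, Theorem 1]. For every $k\ge1$ and $N=3^k$ there are permutations $\pi_1,\pi_2,\pi_3$ of $\{1,\dots,N\}$ such that every $\chi\in\{-1,1\}^N$ satisfies

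$$\max_{s\le3,\ t\le N}\Big|\sum_{i=1}^t\chi_{\pi_s(i)}\Big|\ge\frac k3+1. \tag{14}$$

### A. Data center parameters

The data center consists of six rings of $N$ identical racks, with $\rho c_{\rm air}F=I$. Each rack passes the fraction $\gamma=1-1/N$ of its exhaust to the next rack of its ring. We take $g=G_{ii}=1/(1-\gamma^N)$, which lies between $1$ and $1.6$.

There are $N$ jobs, each with two placements. The first placement of job $j$ dissipates unit power at position $\pi_s^{-1}(j)$ of ring $s$, for $s=1,2,3$. The second uses the same positions in the rings $s+3$. With $\bar p=3$ we have $3\le h\le5$.

The schedule $x=\frac12\mathbf 1$ puts power $1/2$ in every rack. All racks then have the same temperature rise $\theta=N/2$.

### B. Necessity of the logarithm

**Theorem 5.** *In these data centers $\theta/h\to\infty$ as $k\to\infty$, and every integral schedule $z$ satisfies*

$$\|GPz\|\ge\theta+\frac h{144}\log(2+\theta/h).$$

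*Proof.* Let $\chi_j=1$ if job $j$ takes its first placement, and $\chi_j=-1$ otherwise. Choose $s$ and $t$ attaining the maximum in (14). Let $u_1,\dots,u_N$ be the entries of $GP(z-x)$ on ring $s$, and put $u_0=u_N$. Then $u_i-\gamma u_{i-1}=\chi_{\pi_s(i)}/2$. Summing gives

$$\frac12\Big|\sum_{i=1}^t\chi_{\pi_s(i)}\Big|=\Big|u_t-u_0+\frac1N\sum_{i=0}^{t-1}u_i\Big|\le3\|u\|.$$

Hence $\|u\|\ge k/18$. The deviation on ring $s+3$ is $-u$, so some rack has a rise of at least $\theta+k/18$. Finally $2+\theta/h\le3^k$, and therefore $h\log(2+\theta/h)\le5k\log3<8k$. ∎

**Example 1.** Nonnegativity of $G$ is not enough for Theorem 1. Take a complete $k$-ary tree of depth $k\ge2$, and let $G_{ij}=1$ if $j$ is $i$ or an ancestor of $i$, and $G_{ij}=0$ otherwise. Each internal node owns a unit job that must be placed on one of its children. The uniform schedule has $\theta=h=1$. In any integral schedule, following the chosen children from the root leads to a leaf with rise $k$. Here $K$ satisfies all of Assumption 1 except $K^\top\mathbf 1\ge0$.

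Now multiply the row of $K$ and the job power at each node of depth $t$ by $k^{-t}$. This restores Assumption 1, leaves the temperatures unchanged, and gives $\Delta=k^k$. The linear program in Corollary 2 thus has an integrality gap of order at least $\log\Delta/\log\log\Delta$.

## VIII. Conclusions and future work

In the linear recirculation model with conserved airflow, the worst-case temperature margin needed to realize a fractional schedule with whole jobs is $\Theta(h\log(2+\theta/h))$. The airflow enters this bound only through $h$ and $\theta$. The margin is attained in deterministic polynomial time, with no increase in cost and an additive slack in the resource constraints.

Several questions are left open here. The lower bound uses jobs that span three racks, and we have not determined whether single-rack jobs need the logarithm. It also compares integral with fractional schedules, so it does not exclude a better algorithm measured against the integral optimum. Finally, the scheduler needs the airflow and the job list in advance. An online version, and constants small enough for design use, would bring the result closer to the feedback setting of [1].

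## IX. Appendix

### Proof of Property 1

1. For large $s$, write $K=s(I-Q)$, where $Q\ge0$ has row and column sums at most one. By the Perron–Frobenius theorem, the spectral radius of $Q$ is an eigenvalue. It is less than one because $K$ is nonsingular. Hence $G=s^{-1}\sum_{t\ge0}Q^t\ge0$. Passing to a principal submatrix, or adding $W$ with $s$ large enough, replaces $Q$ by a principal submatrix or by a smaller nonnegative matrix. Neither operation increases the spectral radius or any remaining entry of the series. Both preserve the sign conditions, as does transposition.

2. Let $U=\mathcal N\setminus S$. The rows of $E_S$ indexed by $S$ are rows of the identity. The remaining rows equal $-K_{UU}^{-1}K_{US}\ge0$ on the columns $S$ and vanish on the columns $U$. Also $E_S\mathbf 1=\mathbf 1-G_SK\mathbf 1\le\mathbf 1$. Identity (7) is the definition of $E_S$. Its consequences follow from $G_S\ge0$ and from $G_Sq=0$ for $q$ supported on $S$. Taking $S=\{j\}$ and $q=e_j$ gives $G_{ij}\le G_{jj}$.

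3. The bounds on $v^S$ follow from item 2. The rows of $KE_S$ indexed by $U$ vanish, so $Kv^S$ is supported on $S$. For $i\in S$, the relations $v^S_i=1$ and $v^S\le\mathbf 1$ give $(Kv^S)_i\ge(K\mathbf 1)_i\ge0$. For any set $S'$, item 2 now yields
$$v^S=E_Sv^{S\cup S'}\le v^{S\cup S'}\le E_{S\cup S'}(v^S+v^{S'})\le v^S+v^{S'}.$$

4. This is the block inversion formula for deleting one row and column from $K_{UU}$. The denominator is positive by the series in item 1.

5. The statements about the entries of $B_S$ are item 2 applied to $K^\top$. By definition $G=G_S+GB_S$. The columns of $B_S$ are supported on $S$, so $GB_S=E_SGB_S$. Finally,
$$G[S]^{-1}=K_{SS}-K_{SU}K_{UU}^{-1}K_{US}=(KE_S)[S].$$
This matrix is entrywise at most $K_{SS}$, so its off-diagonal entries are nonpositive. Its row sums are entries of $Kv^S\ge0$. The same argument for $K^\top$ handles the column sums. ∎
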